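\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cube-Root and Fourth-Root Laws for Worst-Case Error Amplification in Learned Flow Maps of Stiff Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned flow map is meant to advance a stiff system by a step that does not shrink with the stiffness $\omega$. For a quadratic stiff potential, Fang and Tsai proved that the errors of such a map are amplified at a rate independent of $\omega$. In linkages and molecules, however, the fast frequencies depend on position.

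We consider mechanical systems at bounded energy whose stiff potential vanishes nondegenerately on a manifold. We prove that the amplification rate is always $O(\omega^{1/3})$. It is $O(\omega^{1/4})$ if the frequencies never cross, and $O(1)$ if, in addition, no frequency equals the sum of two frequencies. Both fractional powers are attained, by periodic orbits, on open classes of systems with two fast modes, so no choice of norm removes them. For the double spring pendulum without gravity the exponent is exactly $1/4$.

For these systems, ReLU networks of bounded depth and polynomial size and weights approximate the flow map uniformly to accuracy $1/\omega$ if and only if the step is $O(\omega^{-\alpha}\log\omega)$, where $\alpha$ is $1/3$ or $1/4$. For the pendulum and for an explicit quartic Hamiltonian we also construct chaotic motion on the time scale $\omega^{-\alpha}$. In the quartic example, predicting the position at a fixed short time within a fixed small tolerance requires at least $c\,\omega^{1/3}$ ReLU neurons, whatever the depth and weights. All lower bounds concern the worst initial condition.
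\end{abstract}

\noindent\emph{Keywords:} Hamiltonian systems, learned flow maps, strong constraining forces, resonance, Lyapunov exponents, Takens chaos

\section{Introduction}

A stiff mechanical system has a Hamiltonian of the form
\begin{equation}\label{eq:H}
 H(p,q)=\tfrac12|p|^2+U(q)+\omega^2V(q),\qquad \omega=\eps^{-1}\gg1,
\end{equation}
where $V\ge0$ vanishes on a manifold $M$. At bounded energy the position moves slowly along $M$ and vibrates across it with frequencies $\omega\lambda_1(x),\dots,\omega\lambda_m(x)$. These generally depend on the point $x\in M$. For two springs joined at a hinge, for example, they depend on the angle between the springs.

A direct integrator needs steps of order $1/\omega$. Learned flow maps replace many such steps by one evaluation of a network that approximates the flow $\phi_\Delta$ over a coarse step $\Delta$ \cite{ChenTao,FangTsai,Ripken}. Fang and Tsai \cite{FangTsai} gave theoretical support to this strategy for quadratic $V$, where the frequencies are constant: in an energy-balanced norm, errors are amplified at a rate independent of $\omega$. They left open what happens when the fast linear part depends on position. Behind this lies the question of whether the step of a learned map can be kept fixed as the stiffness grows. We answer both questions for systems of the form \eqref{eq:H}, with errors measured uniformly over initial conditions, as in their theorem.

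The limit $\omega\to\infty$ of \eqref{eq:H} is a classical subject \cite{RubinUngar,Takens,Bornemann}, as are numerical methods built on it \cite{HLW,LubichWeiss}. Takens \cite{Takens} identified the limit motion in the absence of resonances of order two and three. He also showed that the limit can be nonunique after a frequency crossing, an effect called Takens chaos in \cite{Bornemann}. Recent experiments with resonant spring chains appear in \cite{Drivas}. This literature describes limits of trajectories. To our knowledge, the rate at which trajectories separate at large finite $\omega$ has not been determined in the resonant cases.

\paragraph{Our approach}
We give different weights to errors in the slow positions, slow momenta, fast actions and fast phases. The same weights magnify a neighborhood of a resonance into a limit system that no longer contains $\omega$, and the lower bounds come from that system. The main contributions are:
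\begin{enumerate}
\item \emph{Upper bounds for every nondegenerate stiff potential.} At bounded energy, errors grow at rate $O(\omega^\alpha)$, where $\alpha\in\{\frac13,\frac14,0\}$ is determined by the lowest resonance present (Theorem~\ref{thm:upper}). The case $\alpha=0$ is the classical nonresonant regime and is included for completeness.
\item \emph{Sharpness on open classes.} For two fast modes and the lowest possible dimension of $M$, a nondegenerate resonance at which the mean forces balance carries a periodic orbit with Lyapunov exponent of order $\omega^\alpha$ (Theorem~\ref{thm:orbit}).
\item \emph{Chaos on the intermediate scale.} For every such $1{:}2$ resonance, and for a symmetric example of a crossing, the flow over a short time $t$ folds a line segment $\exp(c\,\omega^\alpha t)$ times (Theorem~\ref{thm:chaos}).
\item \emph{The largest learnable step.} For the systems in item 2, the threshold for uniform approximation by networks of bounded depth and polynomial size and weights is $\Delta\asymp\omega^{-\alpha}\log\omega$. For those in item 3 we prove size bounds for ReLU networks with arbitrary weights (Theorem~\ref{thm:networks}).
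\end{enumerate}

\paragraph{Why fractional powers?}
An error in the slow position detunes the fast oscillators, with gain $\omega$. An error in the fast state changes the force on the slow variables, with gain $1$, and that force is integrated twice. Near a crossing this loop contains three integrations, so a growth rate $\gamma$ satisfies $\gamma^3\sim\omega$. When the frequencies are distinct, detuning affects only the phases, while the force depends only on the actions. A third-order resonance converts phase errors into action errors and closes a loop of four integrations, so $\gamma^4\sim\omega$. In the usual theory of capture into resonance \cite{AKN} the frequencies depend directly on the actions, and the corresponding power is $1/2$.

Several tools are borrowed. Periodic orbits are obtained by averaging, as in \cite{Moser}. The folding argument is a topological horseshoe \cite{KennedyYorke,PapiniZanolin} built from scattering on a resonance \cite{AKN} and the Landau--Zener formula \cite{Zener}. Equations related to our two limit systems are studied in \cite{Bulgac,Kalies}. Bounding network size by counting oscillations goes back to Telgarsky \cite{Telgarsky}, and is applied to iterated maps in \cite{Chatziafratis}.

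\section{Error propagation with position-dependent frequencies}

Let $q$ range over a Riemannian manifold $Q$, with $|p|$ the norm on $T^*_qQ$, and fix an energy bound $E$. We call the system \emph{Euclidean} if $Q$ is an open subset of $\R^d$ with the standard metric.

\begin{assumption}[Nondegenerate stiff potential]\label{ass:stiff}
The functions $U,V$ are smooth and independent of $\omega$, $U$ is bounded below, and $V\ge0$. The set $M=\{V=0\}$ is a submanifold of codimension $m$, and the Hessian $K(x)$ of $V$ on the normal space at each $x\in M$ is positive definite. The set $\{U\le E,\ V\le V_0\}$ is compact for some $V_0>0$.
\end{assumption}

This assumption is in force throughout. All statements are for sufficiently large $\omega$. Constants $c,C>0$ may depend on the system and on the energy bounds, but not on $\omega$, on time or on the step.

Let $\lambda_1(x)\le\dots\le\lambda_m(x)$ be the eigenvalues of $\Lambda(x)=K(x)^{1/2}$, and let $M_E=M\cap\{U\le E\}$. Define
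\[
\alpha=\begin{cases}
1/3&\text{if $\lambda_i=\lambda_j$ somewhere on $M_E$ for some $i\ne j$},\\
1/4&\text{if not, but $\lambda_i+\lambda_j=\lambda_k$ somewhere on $M_E$ ($i=j$ allowed)},\\
0&\text{otherwise}.
\end{cases}
\]

Near $M$ we use Fermi coordinates $(x,y)$, where $x$ parameterizes $M$ and $y\in\R^m$ is the normal displacement in an orthonormal frame. When $\alpha\le1/4$ we choose the frame to diagonalize $K$. The fast state is
\begin{equation}\label{eq:z}
 z=\Lambda(x)^{-1/2}p_y+i\omega\Lambda(x)^{1/2}y\in\C^m,\qquad I_j=\tfrac12|z_j|^2 .
\end{equation}
The slow momentum $v=p_x+O(\eps)$ is the momentum conjugate to $x$ in the coordinates $(x,\Lambda(x)^{1/2}y)$. For a tangent vector $\xi$ to phase space, set
\begin{equation}\label{eq:norm}
 \norm{\xi}_\alpha=\omega^{1-\alpha}|\delta x|+\omega^{1-2\alpha}|\delta v|+\omega^{1-3\alpha}|\delta I|+|\delta z| .
\end{equation}
For $\alpha=1/3$ the third term is bounded by a multiple of the fourth, and we omit it. The charts of a fixed finite atlas give norms that are equivalent uniformly in $\omega$.

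\begin{thm}[Amplification rate]\label{thm:upper}
For every $u$ with $H(u)\le E$, every tangent vector $\xi$ at $u$ and every $t\ge0$,
\[
 \norm{D\phi_t(u)\xi}_\alpha\le Ce^{C\omega^\alpha t}\norm{\xi}_\alpha .
\]
In the unweighted norm, $\norm{D\phi_t(u)}\le C\omega^2e^{C\omega^\alpha t}$.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The bound with exponent $1/3$ requires nothing of the crossings, which may have any multiplicity and need not be transversal.

\begin{cor}[Recursively applied maps]\label{cor:rollout}
Let the system be Euclidean and let $H(u_0)\le E_0<E$. If $|\Phi-\phi_\Delta|\le\delta^*$ on $\{H\le E\}$ and $n\omega\delta^*\le c$, then
\[
 |\Phi^n(u_0)-\phi_{n\Delta}(u_0)|\le C\omega^2\,n\delta^*\,e^{C\omega^\alpha n\Delta}.
\]
\end{cor}

\begin{proof}
Put $\tilde u_k=\Phi^k(u_0)$. On the compact set $\{H\le E\}$ we have $|\nabla H|\le C\omega$. By induction, the segment from $\phi_\Delta(\tilde u_{k-1})$ to $\tilde u_k$ has energy at most $E_0+Ck\omega\delta^*<E$ for $k\le n$. Apply Theorem~\ref{thm:upper} to $\phi_{(n-k)\Delta}$ along this segment and sum over $k$.
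\end{proof}

\section{Sharpness of the two exponents}

A resonance alone does not force rapid amplification, as the constant-frequency theorem of \cite{FangTsai} shows. Our lower bounds use a resonance that is detuned by the slow motion and at which a trajectory can remain.

\begin{assumption}[Balanced resonance]\label{ass:res}
We have $m=2$, and one of the following holds at a point $x_\star\in M$.
\begin{itemize}
\item[(R1)] \emph{Conical crossing.} $\dim M=2$, $\lambda_1(x_\star)=\lambda_2(x_\star)$, and the traceless part of $K$ has an invertible derivative at $x_\star$.
\item[(R2)] \emph{$1{:}2$ resonance.} $\dim M=1$, $\lambda_1<\lambda_2$ on $M_E$, the function $\lambda_2-2\lambda_1$ has a simple zero at $x_\star$, and $\partial_{y_1}^2\partial_{y_2}V(x_\star,0)\ne0$.
\end{itemize}
In addition, there is a positive definite matrix $D$ commuting with $K(x_\star)$ such that
\begin{equation}\label{eq:balance}
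 \nabla_x\Bigl(U(x,0)+\tfrac12\tr\bigl(DK(x)\bigr)\Bigr)\Big|_{x_\star}=0,
 \qquad H_0:=U(x_\star,0)+\tr\bigl(DK(x_\star)\bigr)<E .
\end{equation}
\end{assumption}

Thus $\alpha=1/3$ under (R1) and $\alpha=1/4$ under (R2). The matrix $D$ represents the time average of $\omega^2yy^T$. Condition \eqref{eq:balance} says that some vibration of both modes exerts a mean force that cancels the slow force. In both cases the resonance is transversal and the mean force is a surjective linear function of $D$. The assumption therefore persists under small, smooth, compactly supported perturbations of $U$ and $V$ that preserve $M$ as the nondegenerate zero set of $V$.

\begin{thm}[Unstable periodic orbits]\label{thm:orbit}
Under Assumption~\ref{ass:res}, the level $\{H=H_0\}$ contains a periodic orbit $\Gamma$ with largest Lyapunov exponent
\[
 (\gamma+o(1))\,\omega^\alpha,\qquad\text{where $\gamma>0$ is independent of $\omega$}.
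\]
The positions on $\Gamma$ lie within $o(\omega^{\alpha-1})$ of $x_\star$. The same level contains a state $u$ whose position is at distance at least $c\,\omega^{\alpha-1}$ from $x_\star$ and which satisfies
\[
 \dist(\phi_{-t}(u),\Gamma)\le Ce^{-c\,\omega^\alpha t}\qquad\text{for all }t\ge0 .
\]
\end{thm}

The proof is in Appendix~\ref{app:orbit}. The Lyapunov exponents of a periodic orbit do not depend on the norm. Hence no weighting, even one depending on the state and on $\omega$, improves the power in Theorem~\ref{thm:upper} for these systems.

\paragraph{Two examples}
The first is a polynomial variant of the example of Takens \cite{Takens}. For $q=(x,y)\in\C^2$ with $|x|<1$, let
\begin{equation}\label{eq:takens}
 H=\tfrac12|p|^2+4|x|^4+\tfrac12\omega^2\bigl|y+\tfrac12x\bar y\bigr|^2,\qquad E=3 .
\end{equation}
It satisfies Assumption~\ref{ass:res} in case (R1), with $H_0=2$ and $\gamma=\sqrt3/2$.

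The second is the planar double spring pendulum without gravity,
\begin{equation}\label{eq:pendulum}
 H=\tfrac12|p|^2+\tfrac12\omega^2\bigl[(|q_1|-1)^2+(|q_2-q_1|-1)^2\bigr],\qquad q_1,q_2\in\R^2,
\end{equation}
on the set where both springs have positive length. Here $\alpha=1/4$. Its reduction by rotations at zero angular momentum satisfies Assumption~\ref{ass:res} in case (R2), for every $H_0\in(0,E)$. So the supremum of the Lyapunov exponents on each positive energy level is of exact order $\omega^{1/4}$, although the corresponding rigid pendulum is integrable. Appendix~\ref{app:examples} verifies both examples.

A single unstable orbit makes a flow map steep. The next theorem shows that the map can also oscillate exponentially often.

\begin{thm}[Exponential folding]\label{thm:chaos}
Consider the system \eqref{eq:takens}, or any system satisfying Assumption~\ref{ass:res} in case (R2). There is $t_0>0$, independent of $\omega$, such that the following holds for $C\omega^{-\alpha}\le t\le t_0$. There are states $u^0,u^1,\dots,u^{2n}$ of energy at most $H_0+o(1)$, with
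\[
 n\ge\exp(c\,\omega^\alpha t),
\]
which share one position and whose momenta lie in this order on a straight line. Their positions $q^j(t)$ at time $t$ satisfy
\[
 \dist(q^j(t),x_\star)\le C\omega^{\alpha-1}\quad(j\text{ even}),\qquad
 \dist(q^j(t),x_\star)\ge c\,\omega^{3\alpha-1}t^2\quad(j\text{ odd}).
\]
\end{thm}

The proof is in Appendix~\ref{app:chaos}. For \eqref{eq:takens} we have $3\alpha-1=0$, so at $t=t_0$ the final position alternates between two regions whose distance does not shrink with $\omega$.

\section{Consequences for neural flow maps}

In this section the system is Euclidean. We fix $E_0<E$, with $E_0>H_0$ whenever $H_0$ is defined. Approximation always means uniform approximation on $\{H\le E_0\}$. The size of a network is its number of hidden neurons.

\begin{thm}[The largest learnable step]\label{thm:networks}\leavevmode
\begin{itemize}
\item[(a)] For every $k$ there is $k'$ with the following property. If $\Delta\le k\,\omega^{-\alpha}\log\omega$, then $\phi_\Delta$ is approximated within $\omega^{-k}$ by a ReLU network whose depth depends only on $d$ and whose size and weights are at most $\omega^{k'}$.
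\item[(b)] Let Assumption~\ref{ass:res} hold, or let the system be \eqref{eq:pendulum}. For every $\Delta>0$, a map that approximates $\phi_\Delta$ within $1/\omega$ has Lipschitz constant at least $c\,\omega^{-1}\exp(c\,\omega^\alpha\Delta)$.
\item[(c)] Let the system be as in Theorem~\ref{thm:chaos}, or be \eqref{eq:pendulum}, and let $C\omega^{-\alpha}\le\Delta\le t_0$. Suppose that a ReLU network of size $S$, with $h$ hidden layers and arbitrary real weights, approximates the position component of $\phi_\Delta$ within $c\,\omega^{3\alpha-1}\Delta^2$. Then
\[
 S\ \ge\ h\log(1+S/h)\ \ge\ c\,\omega^\alpha\Delta .
\]
\end{itemize}
\end{thm}

A network of bounded depth, with polynomial size and weights and a fixed Lipschitz activation, has a polynomial Lipschitz constant. For the systems in (b), such ReLU networks therefore reach accuracy $1/\omega$ exactly when $\Delta=O(\omega^{-\alpha}\log\omega)$.

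A composition of networks is again a network, so (c) also bounds the total work of a recursive simulation. For \eqref{eq:takens}, predicting the position at time $t_0$ within the fixed tolerance $ct_0^2$ takes at least $c\,t_0\,\omega^{1/3}$ neuron evaluations, whatever step is used.

\begin{proof}
(a) Two states of $\{H\le E_0\}$ at distance at most $c/\omega$ are joined by a segment in $\{H\le E\}$, and this set is bounded uniformly in $\omega$. By Theorem~\ref{thm:upper}, $\phi_\Delta$ is $\omega^{O(1)}$-Lipschitz on $\{H\le E_0\}$. Extend each component to a fixed cube with the same Lipschitz constant. Then interpolate linearly on the standard triangulation of a grid whose spacing is a large negative power of $\omega$. As in \cite{Yarotsky}, each nodal basis function is a shifted and scaled copy of
\[
 w\mapsto\bigl(1-\max(0,w_1,\dots,w_{2d})+\min(0,w_1,\dots,w_{2d})\bigr)_+,
\]
which is a fixed ReLU network. There are $\omega^{O(1)}$ nodes.

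(b) Take $u$ and $\Gamma$ from Theorem~\ref{thm:orbit}. The state $\phi_{-\Delta}(u)$ is within $Ce^{-c\,\omega^\alpha\Delta}$ of a point of $\Gamma$. The images of these two states under $\phi_\Delta$ are at distance at least $c\,\omega^{\alpha-1}\ge3/\omega$, so their approximate images are at distance at least $1/\omega$. For \eqref{eq:pendulum}, choose lifts of the two reduced states at comparable distance. The distance between lifted positions is at least the distance between the reduced ones.

(c) Restrict the network to the line in Theorem~\ref{thm:chaos}. A layer of $S_i$ neurons cuts each interval on which the earlier layers are affine into at most $1+S_i$ intervals. The output therefore has at most $\prod_i(1+S_i)\le(1+S/h)^h$ affine pieces.

If $C$ is large and $c$ is small in (c), some ball about $x_\star$ contains the outputs at all even $u^j$ and at no odd $u^j$. By convexity, an affine piece contains at most one even $u^j$. For \eqref{eq:pendulum}, the ball is replaced by a thin tube about the rotation orbit of $x_\star$, which is a round circle. This tube is defined by a quartic inequality and meets a line in at most two intervals, so a piece contains at most two even $u^j$. In both cases $(1+S/h)^h\ge(n+1)/2$.
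\end{proof}

\section{Conclusion}

Stiffness-uniform error propagation does not extend to general stiff mechanical systems. It is replaced by the rates $\omega^{1/3}$ and $\omega^{1/4}$, which are attained on open classes of systems. On those classes they fix the largest step at which networks of bounded depth and polynomial size and weights can be uniformly accurate. That step exceeds the step of a resolving integrator by a factor of order $\omega^{1-\alpha}\log\omega$, but it still tends to zero.

The results have several limitations. The orbits constructed here occupy a small part of phase space, and we prove no lower bound for errors averaged over an ensemble. Sharpness is proved in the lowest dimensions in which the two resonances occur stably, and folding at a crossing is proved only for \eqref{eq:takens}. The exponent $k'$ in Theorem~\ref{thm:networks}(a) grows with the dimension. Noncanonical systems, such as the charged-particle model in \cite{FangTsai}, are not treated.

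\appendix

\section{Proof of the upper bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}.

\emph{Step 1: adapted coordinates.}
On $\{H\le E\}$ the momentum is bounded and $V=O(\eps^2)$. By compactness, $x$ is close to $M_E$ and $y=O(\eps)$, so $(x,v,z)$ is bounded.

In Fermi coordinates the inverse metric has a tangential block $G(x)+O(|y|)$, a mixed block $O(|y|)$ and a normal block $\mathrm{Id}+O(|y|^2)$. The momentum conjugate to $\Lambda^{1/2}y=\eps\im z$ is $\re z$, and $p_x-v$ is $\eps$ times an $x$-dependent quadratic form in $(z,\bar z)$. Taylor expansion in $y$ gives
\begin{equation}\label{eq:Hloc}
\begin{gathered}
 H=\tfrac12v^TG(x)v+U_0(x)+\tfrac12z^*\Lambda(x)z+\eps R(x,v,z,\eps),\\
 \dot x=\partial_vH,\qquad\dot v=-\partial_xH,\qquad\dot z=2i\omega\,\partial_{\bar z}H,
\end{gathered}
\end{equation}
where $U_0=U(\cdot,0)$. The function $R$ is smooth up to $\eps=0$, and its Taylor coefficients in $\eps$ are polynomials in $(z,\bar z)$. The leading coefficient $R_0$ has degree at most three, with cubic part
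\begin{equation}\label{eq:cubic}
 \tfrac16\,\partial_y^3V(x,0)\bigl[\Lambda^{-1/2}\im z\bigr]^3 .
\end{equation}
Writing $f$ for various smooth functions of $(x,v,z,\eps)$, we obtain
\begin{equation}\label{eq:motion}
 \dot x=Gv+\eps f,\qquad
 \dot v=-\nabla_x\bigl(\tfrac12v^TGv+U_0+\tfrac12z^*\Lambda z\bigr)+\eps f,\qquad
 \dot z=i\omega\Lambda z+f .
\end{equation}

A change of chart replaces $x$ by a function of $x$. It multiplies $z$ by an orthogonal matrix depending on $x$, and replaces $v$ by a smooth function of $(x,v)$ plus $\eps f$. When $\alpha\le1/4$ it leaves $I$ unchanged. The weights in \eqref{eq:norm} are nonincreasing from left to right and lie in $[1,\omega]$, so the norms in two charts are uniformly equivalent. Since $\dot x$ is bounded, a trajectory needs $O(1+t)$ changes of chart. It is therefore enough to work in one chart.

\emph{Step 2: the general case.}
The matrix $i\omega\Lambda$ is skew-Hermitian and does not change $|\delta z|$. The variational equation of \eqref{eq:motion} gives, almost everywhere in time,
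\begin{align}
 \tfrac{d}{dt}|\delta x|&\le C(|\delta x|+|\delta v|+\eps|\delta z|),\label{eq:dx}\\
 \tfrac{d}{dt}|\delta v|&\le C(|\delta x|+|\delta v|+|\delta z|),\label{eq:dv}\\
 \tfrac{d}{dt}|\delta z|&\le C(\omega|\delta x|+|\delta v|+|\delta z|).\label{eq:dz}
\end{align}
Multiply by $\omega^{2/3}$, $\omega^{1/3}$ and $1$, and add. The result is $\frac{d}{dt}\norm{\xi}_{1/3}\le C\omega^{1/3}\norm{\xi}_{1/3}$.

\emph{Step 3: distinct frequencies.}
Now $\frac12z^*\Lambda z=\sum_j\lambda_j(x)I_j$ and $\dot I=f$. We may replace \eqref{eq:dv} by
\begin{equation}\label{eq:dI}
\begin{aligned}
 \tfrac{d}{dt}|\delta v|&\le C(|\delta x|+|\delta v|+|\delta I|+\eps|\delta z|),\\
 \tfrac{d}{dt}|\delta I|&\le C(|\delta x|+|\delta v|+|\delta z|).
\end{aligned}
\end{equation}
The weights $\omega^{3/4},\omega^{1/2},\omega^{1/4},1$ give $\frac{d}{dt}\norm{\xi}_{1/4}\le C\omega^{1/4}\norm{\xi}_{1/4}$.

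\emph{Step 4: no third-order resonance.}
With $\theta_j=\arg z_j$ we have
\[
 \dot I_j=-\partial_{\theta_j}R_0+\eps f=\sum c_{jab}(x,v)\,z^a\bar z^{\,b}+\eps f,
\]
where the multi-indices satisfy $a\ne b$ and $|a|+|b|\le3$. If $\alpha=0$, every $(a-b)\cdot\lambda$ is bounded away from zero. Then
\[
 \tilde I_j=I_j-\eps\sum\frac{c_{jab}\,z^a\bar z^{\,b}}{i(a-b)\cdot\lambda}
 \qquad\text{satisfies}\qquad\tfrac{d}{dt}\tilde I_j=\eps f .
\]
Replacing $I$ by $\tilde I$ gives a uniformly equivalent norm, and the second inequality in \eqref{eq:dI} gains a factor $\eps$. The weights $\omega,\omega,\omega,1$ now give a bounded rate.

Gr\"onwall's inequality completes each case. The unweighted bound follows from $c|\xi|\le\norm{\xi}_\alpha\le C\omega^2|\xi|$. \qed

\section{The limit systems and the unstable orbit}\label{app:orbit}

Let Assumption~\ref{ass:res} hold. We place $x_\star$ at the origin, and rescale $\omega$ and $V$ by constants so that $\lambda_1(0)=1$.

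\subsection{Averaging}

Let $N=I_1+\nu I_2$, where $\nu=\lambda_2(0)\in\{1,2\}$. It generates the circle action $(z_1,z_2)\mapsto(e^{i\theta}z_1,e^{i\nu\theta}z_2)$, which preserves $z^*\Lambda(x)z$.

Consider the polynomials in $(z,\bar z)$ of degree at most a fixed number that have mean zero under this action. Differentiation along $\dot z=i\Lambda(x)z$ preserves this finite-dimensional space. It is invertible on it at $x=0$, and hence for small $x$. We can therefore choose polynomials $\chi_1,\chi_2$, with coefficients smooth in $(x,v)$, such that the time-one flows of the Hamiltonians $\eps^2\chi_1$ and $\eps^3\chi_2$ remove in turn the mean-zero terms of order $\eps$ and $\eps^2$ from \eqref{eq:Hloc}.

This canonical transformation moves $z$ by $O(\eps)$ and $(x,v)$ by $O(\eps^2)$, and we keep the same letters for the new variables. The Hamiltonian retains the form \eqref{eq:Hloc}, with $R_0$ replaced by its mean $\bar R_0$, and
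\begin{equation}\label{eq:N}
 \dot N=O(\eps^2).
\end{equation}

Under (R1), choose $z_\star$ with $\re(z_\star z_\star^*)=2D$. Under (R2), choose $z_\star$ with actions $I_{j\star}=\lambda_j(0)D_{jj}$. A subscript $\star$ denotes evaluation at $(x,v,z)=(0,0,z_\star)$. In both cases \eqref{eq:balance} becomes
\[
 \nabla_x\bigl(U_0+\tfrac12z_\star^*\Lambda z_\star\bigr)\big|_{x=0}=0,\qquad H_0=U_0(0)+N_\star .
\]
In \eqref{eq:R1} and \eqref{eq:R2} below, each $O$-term is a sum of the indicated monomials multiplied by smooth functions, so it may be differentiated.

\subsection{Rescaling}

Fix a parameter $\mu\in(0,1]$. A prime denotes $d/d\tau$.

\emph{Case (R1).}
Let
\[
 \sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
 \sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
 \sigma_3=i\sigma_1\sigma_2,\qquad s_j=\tfrac14z^*\sigma_jz,
\]
and write $s_\perp=(s_1,s_2)$. Then $|s|=N/2$ and $|s_{3\star}|=\sqrt{\det D}\ne0$. By transversality we may choose the coordinates $x$ so that $\Lambda=\lambda_0(x)\mathrm{Id}+\frac12(x_1\sigma_1+x_2\sigma_2)$. Thus $\frac12z^*\Lambda z=\lambda_0N+x\cdot s_\perp$, and
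\begin{equation}\label{eq:R1}
\begin{gathered}
 \dot x=Gv+O(\eps),\qquad\dot s=\omega\,(x,0)\times s+O(1),\\
 \dot v=-(s_\perp-s_{\perp\star})+O(|x|+|v|^2+|N-N_\star|+\eps).
\end{gathered}
\end{equation}
Set $\kappa=(\mu\eps)^{1/3}$, $t=\kappa\tau$, $x=\eps\kappa^{-1}X$ and $v=\eps\kappa^{-2}P$. If $N-N_\star=o(1)$, the equations converge on bounded sets, as $\eps\to0$, to
\begin{equation}\label{eq:L1}
 X'=G_\star P,\qquad P'=-\mu(s_\perp-s_{\perp\star}),\qquad s'=(X,0)\times s .
\end{equation}

\emph{Case (R2).}
Use $x=\lambda_2-2\lambda_1$ as the slow coordinate, so that $\frac12z^*\Lambda z=\lambda_1N+xI_2$. The only invariant cubic monomials are $z_1^2\bar z_2$ and its conjugate. By \eqref{eq:cubic},
\[
 \bar R_0=A(x,I)\cos\psi+r_0(x,v,I),\qquad\psi=\theta_2-2\theta_1\pm\pi/2,
\]
where $A$ is a positive multiple of $|\partial_{y_1}^2\partial_{y_2}V|\,I_1\sqrt{I_2}$. In particular $A_\star>0$. For $I$ near $I_\star$,
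\begin{equation}\label{eq:R2}
\begin{gathered}
 \dot x=Gv+O(\eps),\qquad\dot I_2=A\sin\psi+O(\eps),\qquad\dot\psi=\omega x+O(1),\\
 \dot v=-(I_2-I_{2\star})+O(|x|+v^2+|N-N_\star|+\eps).
\end{gathered}
\end{equation}
Set $\kappa=(\mu\eps/(G_\star A_\star))^{1/4}$, $t=\kappa\tau$, $x=\eps\kappa^{-1}X$, $v=\eps\kappa^{-2}P/G_\star$ and $I_2-I_{2\star}=A_\star\kappa a$. If $N-N_\star=o(\kappa)$, the equations converge on bounded sets to
\begin{equation}\label{eq:L2}
 X'=P,\qquad P'=-\mu a,\qquad a'=\sin\psi,\qquad\psi'=X .
\end{equation}
This is the fourth-order pendulum equation $\psi''''+\mu\sin\psi=0$.

\subsection{Proof of Theorem~\ref{thm:orbit}}

\emph{Step 1: reduction to a periodic equation.}
Take $\mu=1$. Let $w=(X,P,s_\perp-s_{\perp\star})$ under (R1), and $w=(X,P,a,\psi)$ under (R2). Since $z_{1\star}\ne0$, and $s_{3\star}\ne0$ or $z_{2\star}\ne0$ respectively, $(w,N,\theta_1)$ are coordinates near the circle through $(0,0,z_\star)$.

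We have $\partial_NH=1+O(|x|+\eps)$. On $\{H=H_0\}$ we may therefore solve for $N=N_\star+O(|x|+|v|^2+\eps)$. Also $\dot\theta_1=\omega(1+O(|x|+\eps))$, so we may use $\tau=\eps\theta_1/\kappa$ as time, with $dt/d\tau=\kappa(1+o(1))$. Then \eqref{eq:R1} or \eqref{eq:R2} becomes
\[
 w'=\mathcal Lw+g(\tau,w),
\]
where $\mathcal L$ is the linearization of \eqref{eq:L1} or \eqref{eq:L2} at $w=0$. The function $g$ has period $T=2\pi\eps/\kappa=o(1)$ in $\tau$. It satisfies $g(\tau,0)=o(1)$ and $\partial_wg=O(|w|)+o(1)$, uniformly in $\tau$.

\emph{Step 2: the spectrum.}
Under (R1), the linearized equations give $X'''=-s_{3\star}G_\star(X_2,-X_1)^T$. The eigenvalues of $\mathcal L$ are thus the six roots of
\[
 \zeta^6=-\det D\,\det G_\star .
\]
Under (R2) they are the four roots of $\zeta^4=-1$. In both cases $\mathcal L$ is invertible and diagonalizable. All eigenvalues in the open right half-plane have the same real part $\gamma_0$, equal to $\frac{\sqrt3}{2}(\det D\det G_\star)^{1/6}$ and $1/\sqrt2$ respectively.

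\emph{Step 3: the periodic orbit.}
The $T$-periodic solutions are the periodic fixed points of
\[
 w(\tau)=(\mathrm{Id}-e^{T\mathcal L})^{-1}\int_0^Te^{\beta\mathcal L}g\bigl(\tau-\beta,w(\tau-\beta)\bigr)\,d\beta .
\]
The matrix $T(\mathrm{Id}-e^{T\mathcal L})^{-1}$ stays bounded as $T\to0$. Hence this map is a contraction on a fixed small ball, and its fixed point is $w_\eps=o(1)$. Let $\Gamma$ be the corresponding orbit. Its monodromy matrix is $\mathrm{Id}+T(\mathcal L+o(1))$, and the two remaining multipliers in the full phase space equal $1$. The largest Lyapunov exponent in the time $t$ is therefore $(\gamma_0+o(1))/\kappa$. On $\Gamma$ we have $x=o(\eps/\kappa)$ and $y=O(\eps)$, and $\eps/\kappa\asymp\omega^{\alpha-1}$.

\emph{Step 4: an orbit leaving $\Gamma$.}
The difference $\xi=w-w_\eps$ solves $\xi'=\mathcal L\xi+\tilde g(\tau,\xi)$, with $\tilde g(\tau,0)=0$. On a sufficiently small fixed ball, and for small $\eps$, the Lipschitz constant of $\tilde g$ is as small as we wish.

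Let $\Pi$ be the spectral projection onto the eigenvalues with real part $\gamma_0$. Its range contains a real vector $\xi_0$ with nonzero $X$-component, because a solution of $\xi'=\mathcal L\xi$ with $X\equiv0$ vanishes. Take $\xi_0$ small and independent of $\eps$. The equation
\[
 \xi(\tau)=e^{\tau\mathcal L}\xi_0-\int_\tau^0e^{(\tau-\beta)\mathcal L}\Pi\tilde g(\beta,\xi(\beta))\,d\beta
 +\int_{-\infty}^\tau e^{(\tau-\beta)\mathcal L}(\mathrm{Id}-\Pi)\tilde g(\beta,\xi(\beta))\,d\beta
\]
defines a contraction in the norm $\sup_{\tau\le0}e^{-\gamma_0\tau/2}|\xi(\tau)|$. Its solution satisfies $|\xi(\tau)|\le Ce^{\gamma_0\tau/2}$, and $|\xi(0)-\xi_0|$ is an arbitrarily small fraction of $|\xi_0|$. The state $u$ at $\tau=0$ thus has $|X|\ge c$. Finally, at fixed $\theta_1$ the state $(p,q)$ is a Lipschitz function of $w$, uniformly in $\eps$. This gives the bound on $\dist(\phi_{-t}(u),\Gamma)$. \qed

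\section{Proof of exponential folding}\label{app:chaos}

We prove Theorem~\ref{thm:chaos}, and refer to the example \eqref{eq:takens} as case (T). We use the variables of Appendix~\ref{app:orbit}. We first choose a large radius $L$, then a small $\mu$, and finally let $\eps\to0$. The letter $\eta$ denotes an error that the choice of $L$ and $\mu$ makes arbitrarily small. The symbol $o(1)$ refers to $\eps\to0$ with $L$ and $\mu$ fixed.

\emph{Step 1: conserved quantities.}
In case (T) we have $G=\mathrm{Id}$, $\lambda_0=1$ and $U_0=4|x|^4$. For all bounded $N$, the equations are
\begin{equation}\label{eq:T}
 \dot x=v+O(\eps),\qquad\dot v=-s_\perp+O(|x|^3+\eps),\qquad\dot s=\omega\,(x,0)\times s+O(1).
\end{equation}
Their limit is \eqref{eq:L1} with $G_\star=\mathrm{Id}$ and $s_{\perp\star}=0$.

Put $\rho=|X|$ and define
\begin{align*}
 \text{(T):}\quad&J=s_\perp\cdot X/\rho,&&\ell=X\wedge P,&&\mathcal E=\tfrac12|P|^2+\mu\rho J,\\
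 \text{(R2):}\quad&J=aX/\rho,&&\ell=0,&&\mathcal E=\tfrac12P^2+\mu\rho J+\mu\cos\psi .
\end{align*}
In case (T) we express $s$ in the moving frame formed by the radial direction, the angular direction and the third axis. Its first component is then $J$, and we let $\psi$ be the polar angle of the other two. Both limit systems conserve $\mathcal E$ and satisfy
\begin{equation}\label{eq:radial}
 \rho''=-\mu J+\ell^2/\rho^3 .
\end{equation}
In case (T) the limit system also conserves $\ell+\mu s_3$ and $|s|$.

For the true system, expanding \eqref{eq:Hloc} on bounded sets of rescaled variables gives
\begin{align*}
 \text{(T):}\quad&H-N=\eps^2\kappa^{-4}\,(\mathcal E+o(1)),\\
 \text{(R2):}\quad&H-N-U_0(0)-\eps r_{0\star}=(A_\star\eps/\mu)\,(\mathcal E+o(1)),
\end{align*}
where in case (R2) we assume $N-N_\star=O(\kappa^2)$. By \eqref{eq:N}, $N$ changes by $O(\eps^2)$ on any bounded interval of the time $t$. Hence $\mathcal E$ changes by $o(1)$ over that whole interval, as long as the rescaled variables stay bounded.

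The Hamiltonian \eqref{eq:takens} is invariant under $(x,y)\mapsto(e^{2i\theta}x,e^{i\theta}y)$, so it conserves $x\wedge p_x+\frac12y\wedge p_y$. Consequently $\ell=(\mu/\eps)\,x\wedge v$ differs from a conserved quantity by at most $C_0\mu$, where $C_0$ is independent of $L$ and $\mu$.

\emph{Step 2: the initial segment.}
Let $b=(2\log2/\pi)^{1/2}<1$. Call a state \emph{outgoing} if $\rho=L$, $X\cdot P>0$, $|\mathcal E-\frac12|\le\mu L$, and
\[
 \text{(T):}\quad|\ell-b|\le C_0\mu,\quad0.99\le|s|\le1.01;\qquad\qquad\text{(R2):}\quad N-N_\star=O(\kappa^2).
\]
A \emph{crossing arc} is a continuous arc of outgoing states with two properties. First, $J\in[\frac14,\frac12]$ along it, with the values $\frac14$ and $\frac12$ at its two ends. Second, a continuous lift of $\psi$ along it has oscillation at most $7L^2$.

We specify the initial states in the variables before averaging. Fix $y=0$, let $X$ be $L$ times the first coordinate vector, and fix an outward unit vector $P$, with $\ell=b$ in case (T). Then $z$ is real, and a straight segment in $z$ is a straight segment of momenta.
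\begin{itemize}
\item In case (T), take the chord of $\{|z|=2\}$ in the first quadrant whose ends have $s_1=0.24$ and $s_1=0.51$. On it, $0.994\le|s|\le1$.
\item In case (R2), take the line tangent to $\{N=N_\star\}$ at $(\sqrt{2I_{1\star}},\sqrt{2I_{2\star}})$, and on it the segment near this point where $0.24\le a\le0.51$. There $N-N_\star=O(\kappa^2)$.
\end{itemize}
In both cases $\psi$ is constant on the segment, $H\le H_0+o(1)$, and $|\mathcal E-\frac12|\le0.6\,\mu L$. Averaging changes the rescaled variables by $o(1)$. After a shift of $o(1)$ in $\tau$ to reach $\rho=L$, a subsegment is therefore a crossing arc. By Step 1, the bounds on $\mathcal E$, $\ell$, $|s|$ and $N$ hold at all later returns of these trajectories within any bounded time $t$. Errors in them do not accumulate from one return to the next.

Steps 3 and 4 concern the limit systems.

\emph{Step 3: one excursion.}
Start at an outgoing state with $J=J_0\in[\frac14,\frac12]$. As long as $\rho\ge L$ and $J\in[\frac18,\frac58]$, conservation of $\mathcal E$ gives
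\begin{equation}\label{eq:speed}
 (\rho')^2=1-2\mu\rho J+O(\eta).
\end{equation}
Thus $|\rho'|\le2$, and $|\rho'|\ge\frac12$ wherever $\rho\le1/(2\mu)$. Where $\rho\ge1/(2\mu)$, equation \eqref{eq:radial} gives $\rho''\le-\mu/10$. So $\rho$ increases to $1/(2\mu)$, stays above this value for a time at most $40/\mu$, and decreases to $L$. Along the way,
\[
 \int\rho^{-2}\,d\tau\le4/L+160\mu .
\]
In case (T), $|J'|\le|s||\ell|\rho^{-2}$. In case (R2), $|(J+\rho^{-1}\cos\psi)'|\le2\rho^{-2}$. Therefore $J=J_0+O(\eta)$, and the assumed bounds on $J$ hold for the whole excursion.

Integrating \eqref{eq:radial} now gives $\rho'=1-\mu J_0\tau+O(\eta)$. At the return, $\rho'=-1+O(\eta)$ by \eqref{eq:speed}. The excursion thus lasts $(2+O(\eta))/(\mu J_0)$. Moreover $\psi'=\pm\rho+O(1)$, where the sign is $+$ in case (T) and is the sign of $X$ in case (R2). The phase gained during the excursion is
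\begin{equation}\label{eq:twist}
 \pm\frac{\frac23+O(\eta)}{(\mu J_0)^2}.
\end{equation}

\emph{Step 4: one passage through the resonance.}
Let $J_{\rm in},\psi_{\rm in}$ be the values at the end of the excursion. As $\mu\to0$ with $L$ fixed, $X$ crosses $\{\rho\le L\}$ on a straight line at unit speed. For small $\mu$ it exits transversally after a time at most $3L$. Let $J_{\rm out},\psi_{\rm out}$ be the values at the exit.

In case (R2), integrating $a'=\sin\psi$ along the limiting line gives
\[
 J_{\rm out}=-J_{\rm in}+B_L\cos(\psi_{\rm in}-\psi_L)+O(\eta),\qquad
 B_L=\Bigl|\int_{-L}^Le^{i\tau^2/2}\,d\tau\Bigr|=\sqrt{2\pi}+O(\eta).
\]
The angle $\psi_L$ depends only on $L$ and the side of entry. Also $|\psi_{\rm out}-\psi_{\rm in}|\le3L^2$.

In case (T) the line has distance $b$ from the origin. We use the Landau--Zener formula \cite{Zener} in the following form. If $X(\tau)$ traverses such a line at unit speed, then $s'=(X,0)\times s$ has a solution with
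\[
 |s|=1,\qquad J(-\infty)=1,\qquad J(+\infty)=1-2e^{-\pi b^2/2}.
\]
Our choice of $b$ makes the last value zero. In the moving frame, the limiting passage acts on $s$ by a rotation $\mathcal R_L$, which by symmetry does not depend on the point of entry. By the formula, the first entry of the first column $\mathbf r$ of $\mathcal R_L$ tends to zero as $L\to\infty$. Hence, for an angle $\psi_L$ depending only on $L$,
\[
 J_{\rm out}=\sqrt{|s|^2-J_{\rm in}^2}\,\cos(\psi_{\rm in}-\psi_L)+O(\eta).
\]
Furthermore $\mathbf r\cdot s_{\rm out}=J_{\rm in}+O(\eta)\ge\frac14-O(\eta)$. Since the first entry of $\mathbf r$ is $O(\eta)$, the angle $\psi_{\rm out}$ lies in a fixed open half circle.

In both cases we conclude that
\begin{equation}\label{eq:kick}
 J_{\rm out}\ge\tfrac34\ \text{ if }\psi_{\rm in}\equiv\psi_L,\qquad
 J_{\rm out}\le-\tfrac34\ \text{ if }\psi_{\rm in}\equiv\psi_L+\pi\pmod{2\pi}.
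\end{equation}

\emph{Step 5: doubling of crossing arcs.}
Now fix $L$ and $\mu$. An excursion followed by a passage takes a time $\tau$ between $1$ and $50/\mu$. It stays in a fixed compact set and meets $\{\rho=L\}$ transversally. On that set the true rescaled equations differ from the limit equations by $o(1)$. So, for small $\eps$, the estimates of Steps 3 and 4 on $J$, $\psi$ and the return times hold for the true system, and its return map is continuous.

Follow a crossing arc through one excursion. By \eqref{eq:twist}, the values of the lifted phase $\psi_{\rm in}$ at its two ends differ by at least
\[
 (8-O(\eta))\mu^{-2}-7L^2>4\pi .
\]
Choose a subarc on which $\psi_{\rm in}$ runs from one end of an interval $[\psi_L+2\pi k,\psi_L+2\pi(k+1)]$ to the other without leaving it. By \eqref{eq:kick}, $J_{\rm out}\ge\frac34$ at both ends of the subarc, and $J_{\rm out}=-\frac12$ at some interior point. Call that point \emph{escaping}.

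On each side of it there is a smaller subarc on which $J_{\rm out}$ runs across $[\frac14,\frac12]$ without leaving this interval. On these subarcs the oscillation of $\psi_{\rm out}$ is at most $\pi$ in case (T), and at most $2\pi+6L^2\le7L^2$ in case (R2). Thus every crossing arc contains two subarcs that return as crossing arcs, with an escaping point between them.

\emph{Step 6: escape.}
Suppose that a true trajectory is outgoing with $J=-\frac12$ at time $t_1$. We claim that, if $t_0$ is small,
\begin{equation}\label{eq:escape}
 |x(t)|\ge c\,\omega^{3\alpha-1}(t-t_1)^2\qquad\text{for }t_1\le t\le t_0 .
\end{equation}
The trajectory remains in the chart because its speed is bounded. The constants in \eqref{eq:T} and \eqref{eq:R2} do not depend on $L$ or $\mu$.

In case (T), let $r=|x|$ and $v_r=v\cdot x/r$. By Step 1, both $x\wedge v$ and $x\wedge\dot x$ lie in $[0,\eps/\mu]$. From \eqref{eq:T},
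\[
 \dot r=v_r+O(\eps),\qquad\dot v_r\ge-J-C(r^3+\eps),\qquad|\dot J|\le\frac{2\eps}{\mu r^2}+C .
\]
While $J\le-\frac14$, we have $\dot v_r\ge\frac18$, and so $\dot r\ge\frac12\eps\kappa^{-2}+\frac18(t-t_1)$. Since $r(t_1)=L\eps/\kappa$ and $\kappa^3=\mu\eps$, the total change of $J$ is at most $4/L+Ct_0<\frac14$. Hence $J\le-\frac14$ persists, and \eqref{eq:escape} follows.

In case (R2), suppose that $x>0$; the other side is treated in the same way. Here $J=a$. Fix a small constant $c_1$. While $J\in[-\frac34,-\frac14]$ and $x+v^2\le c_1\kappa$, equation \eqref{eq:R2} gives
\[
 A_\star\kappa/8\le\dot v\le A_\star\kappa,\qquad\dot x\ge G_\star v/2>0 .
\]
Since $v(t_1)\asymp\kappa^2$, it follows that $x+v^2\le C\kappa t_0^2+o(\kappa)$. The second condition therefore persists. For the first, \eqref{eq:R2} gives
\[
 \frac{d}{dt}\Bigl(I_2+\frac{\eps A\cos\psi}{x}\Bigr)=O\Bigl(\frac\eps x+\frac{\eps\dot x}{x^2}\Bigr).
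\]
As $x$ increases from $L\eps/\kappa$, the total change of $I_2$ is at most $C\kappa/L$. That of $J$ is at most $C/L<\frac14$. So the first condition persists as well, and $x(t)\ge c\kappa(t-t_1)^2$. This is \eqref{eq:escape}.

\emph{Step 7: counting.}
Apply Step 5 to the initial arc $k=\lfloor\mu t/(101\kappa)\rfloor$ times. This produces $2^k$ disjoint subsegments of the initial segment. Between any two consecutive ones lies a point that escapes at a time $t_1\le t/2$. By \eqref{eq:escape}, that point has $|x(t)|\ge c\,\omega^{3\alpha-1}t^2/4$.

Within each subsegment, apply Step 5 a further $\lceil t/\kappa\rceil$ times and choose a surviving point. Its rescaled variables stay bounded up to time $t$, so it has $|x(t)|\le C\eps/\kappa$. These points and the escaping points alternate, and we take $n=2^k-1$. Since $\kappa\asymp\omega^{-\alpha}$, $y=O(\eps)$ and $t\ge C\omega^{-\alpha}$, the theorem follows. \qed

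\section{Verification of the hypotheses for the examples}\label{app:examples}

\paragraph{The example of Takens type}
In \eqref{eq:takens}, $M=\{y=0\}$ and $\Lambda=\mathrm{Id}+\frac12(x_1\sigma_1+x_2\sigma_2)$, with eigenvalues $1\pm|x|/2$. The set $\{U\le3,\ V\le1\}$ is compact, and (R1) holds at $x_\star=0$. Since $\tr K=2+|x|^2/2$, condition \eqref{eq:balance} holds with $D=\mathrm{Id}$ and $H_0=2$. Here $G_\star=\mathrm{Id}$, so $\gamma=\sqrt3/2$.

\paragraph{The double spring pendulum}
Let $n_1,n_2$ be the unit vectors along the two springs in \eqref{eq:pendulum}, and let $\beta=n_1\cdot n_2$. The normal space to $M$ is spanned by the gradients $g_1=(n_1,0)$ and $g_2=(-n_2,n_2)$ of the two lengths. In this basis $K$ is represented by
\[
 \begin{pmatrix}1&-\beta\\-\beta&2\end{pmatrix},\qquad\text{so}\qquad
 \lambda_{1,2}^2=\tfrac12\Bigl(3\mp\sqrt{1+4\beta^2}\Bigr).
\]
The frequencies are always distinct, and $\lambda_2=2\lambda_1$ exactly when $\beta^2=14/25$. Hence $\alpha=1/4$.

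At zero angular momentum, the motion reduces to a system of the form \eqref{eq:H} on the quotient of $Q$ by rotations, with the quotient metric. There $M$ is a circle, parameterized by the angle between the springs. At $\beta=\sqrt{14}/5$, the derivatives of $\lambda_1$ and $\lambda_2$ with respect to this angle are nonzero and have opposite signs. The zero of $\lambda_2-2\lambda_1$ is therefore simple. Since $U=0$ and $\tr K\equiv3$, condition \eqref{eq:balance} holds with $D=(H_0/3)\,\mathrm{Id}$.

It remains to check the cubic coefficient. Normal lines to $M$ in $\R^4$ are orthogonal to the rotation orbits, so they project to the normal geodesics of the quotient. We may thus compute in $\R^4$. A spring whose ends have relative displacement $d_\parallel$ along it and $d_\perp$ across it contributes the cubic term $\frac12d_\parallel d_\perp^2$. For the displacement $\xi_1g_1+\xi_2g_2$, the cubic part of $V$ is $\frac12(1-\beta^2)\mathcal P(\xi)$, where
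\[
 \mathcal P(\xi)=(\xi_1-\beta\xi_2)\xi_2^2+(2\xi_2-\beta\xi_1)\xi_1^2 .
\]
At resonance, $e_1=(\beta,\frac25)$ and $e_2=(-\frac25,\beta)$ are eigenvectors for the eigenvalues $\frac35$ and $\frac{12}5$. Up to a nonzero factor, $\partial_{y_1}^2\partial_{y_2}V$ equals
\[
 \nabla\mathcal P(e_1)\cdot e_2=-\frac25\cdot\frac{4-2\beta}{25}+\beta\,\frac{28+8\beta}{25}=\frac{72}{625}\,(1+10\beta)\ne0 .
\]
Thus the reduced system satisfies Assumption~\ref{ass:res} in case (R2).

\end{document}
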